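# How Narrow Can the bi-PASS Boundary Be? A Sharp Threshold for Good Selection at Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisection parallel adaptive survivor selection (bi-PASS) eliminates a simulated system once its cumulative output falls $g(t)$ below the average of the surviving systems. We ask how narrow the boundary $g$ can be when the goal is to keep one system within $\delta$ of the best. For independent normal output with common variance $\sigma^2$, we find an explicit critical height, close to $2\sigma^2/\delta$ for small $\delta/\sigma$, that does not depend on the number of systems $k$. Above it, the failure probability decays exponentially in the initial sample size, uniformly over $k$ and all means. At or below it, the worst-case failure probability is one for every initial sample size. For means of bounded range, boundaries between this height and a small multiple of $\sigma\sqrt t$ need expected effort linear in $k$. The boundary in current use can need at least order $k^3\log k$.

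**Keywords:** stochastic simulation • ranking and selection • probability of good selection • sample optimality • conditioned random walk

## 1. Introduction

We study the selection of one good system from $k$ simulated systems with unknown means $\mu_1,\dots,\mu_k$, where $k$ may be very large. The bi-PASS procedure of Pei et al. (2022) suits this setting because it never compares two systems directly. Each contender is compared with a single number, the average output of all contenders, and is dropped if it trails that average by $g(t)$ after $t$ replications.

Pei et al. aim to retain most of the systems tied with the best. They therefore use a boundary that a driftless Brownian motion is unlikely ever to cross, which forces $g$ to grow faster than $\sqrt t$. An experimenter who needs only one good system has no reason to protect ties and could use a narrower boundary, even a constant one. The danger is that every elimination raises the average and invites further eliminations. A large group of identical inferior systems can then drive the standard upward by luck alone.

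*We determine exactly when this effect defeats the best system, and we show that when it does not, it can make bi-PASS sample optimal.* Table 1 summarizes the results. The critical height $a^\star(\delta)$ is defined in Equation (2).

**Table 1.** bi-PASS with a Nondecreasing Boundary and Unit Variance

| Boundary | Good selection for all $k$, given a large enough initial sample | Total effort, for means of bounded range |
|---|---|---|
| $g\le a^\star(\delta)$ | No | Linear in $k$ |
| $\lim g>a^\star(\delta)$ and $g=o(\sqrt t)$ | Yes | Linear in $k$ |
| $g\ge\sqrt t$ | Yes | Superlinear in the worst case |
| Boundary of Pei et al. | Yes | At least order $k^3\log k$ in the worst case |

Section 2 reviews related work, and Section 3 fixes the model. Section 4 gives the threshold for good selection, and Section 5 treats total effort. Section 6 discusses limitations. The longer proofs are in the appendix.

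## 2. Background

Fully sequential elimination goes back to Paulson (1964). His procedure compares each system with the current leader, and its boundary height grows like $\log k$. For large problems the benchmark is *sample optimality*, meaning total effort linear in $k$ at a fixed error probability. Known routes to it include median elimination (Even-Dar et al. 2006), knockout tournaments (Zhong and Hong 2022), and greedy sampling (Li et al. 2025).

Reusing observations across rounds is a recognized obstacle, because the survivors' data are biased by selection. Huang et al. (2026) overcome it for tournaments by fixing the bracket and applying a union bound over potential opponents. In bi-PASS all observations are reused, and every contender influences every decision. We know of no earlier good-selection guarantee or sample-optimality result for it.

Hassidim et al. (2020) study the constant in the linear rate. In units of $k\sigma^2\delta^{-2}\log(1/\alpha)$, where $\alpha$ is the error probability, they obtain 72 for all $k$, and asymptotically 2 when $k$ is large relative to $1/\alpha$. We show that bi-PASS attains 4 as $\alpha\to0$, which is the smallest constant that can hold for all $k$ at once. We do not match their large-$k$ constant.

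The critical height comes from the limit law of a random walk with negative drift conditioned to stay positive (Iglehart 1974). Its role resembles the selection of a minimal front speed in particle systems (Brunet and Derrida 1997, Groisman and Jonckheere 2013, Tough 2023). Those systems replace lost particles and use a common drift, whereas here nothing is replaced and the drifts are arbitrary.

Two devices in our proof are borrowed. Exchanging the labels of two systems is a classical argument (Bahadur 1950). Conditioning on the minimum running average of the best system is central to Li et al. (2025).

## 3. Preliminaries

We use the synchronized model of Pei et al. (2022, section 4.1), with arbitrary means and an initial sample size $n_0$.

**Assumption 1.** *The cumulative output of system $i$ is $B_i(t)=\mu_it+W_i(t)$, observed at $t=1,2,\dots$, where the $W_i$ are independent standard Brownian motions. System 1 has the largest mean.*

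A known common variance can be scaled to one, so this covers that case.

**Assumption 2** (Synchronized bi-PASS)**.** *A boundary $g:\{1,2,\dots\}\to(0,\infty)$ and an integer $n_0\ge1$ are fixed independently of $k$. The contenders are $Q(1)=\{1,\dots,k\}$ and*
$$Q(t+1)=\{i\in Q(t):B_i(t)>\theta(t)\},$$
*where the cutoff is $\theta(t)=-\infty$ for $t<n_0$, and otherwise*
$$\theta(t)=m(t)-g(t),\qquad m(t)=\frac1{|Q(t)|}\sum_{j\in Q(t)}B_j(t).\tag{1}$$

The set $Q(t)$ is never empty. Write $k_t=|Q(t)|$. The *total effort* until one contender remains is $N=\sum_{t\ge1}k_t\mathbf 1\{k_t\ge2\}$.

**Definition 1.** Fix $\delta>0$. System $i$ is *bad* if $\mu_i\le\mu_1-\delta$ and *good* otherwise. Let $\mathcal F$ be the event that every good system is eventually eliminated, and let
$$\operatorname{err}(n_0)=\sup_{k\ge2}\ \sup_{\mu_1,\dots,\mu_k}\Pr(\mathcal F).$$

If the procedure terminates, then $\mathcal F$ is the event that it selects a bad system. No indifference-zone condition is imposed on the means. The *slippage configuration* is $\mu_1=\delta$, $\mu_2=\dots=\mu_k=0$.

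The next assumption is used only for upper bounds on effort.

**Assumption 3.** *There is a constant $R$, independent of $k$, with $\mu_1-\mu_i\le R$ for all $i$.*

Throughout, $W$ is a standard Brownian motion, $Z$ is standard normal, and $\bar\Phi(x)=\Pr\{Z>x\}$.

## 4. Good Selection for Synchronized bi-PASS

In this section we define the critical height and show that it separates boundaries that work from those that do not.

### 4.1. The Critical Height

Suppose that many systems with mean zero face a cutoff rising at speed $v>0$. At time $t$, the average contender lies above the cutoff by
$$a_t(v)=\mathrm E\big[W(t)-vt\ \big|\ W(s)>vs\text{ for }s=1,\dots,t-1\big].$$
In bi-PASS this distance must equal $g(t)$, which suggests a correspondence between heights and speeds. Lemma EC.2 shows that $a_t(v)$ increases to
$$a^\star(v)=\frac1v-v+\sum_{n=1}^\infty b_n(v),\qquad b_n(v)=\frac1{\sqrt{2\pi n}}-v\,e^{nv^2/2}\,\bar\Phi(v\sqrt n).\tag{2}$$

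**Proposition 1.** *The function $a^\star$ is continuous and strictly decreasing on $(0,\infty)$, and*
$$2/v-v-0.8<a^\star(v)<2/v-v.$$

**Proof.** We have $b_n(v)=n^{-1/2}\mathrm E[Ze^{-v\sqrt nZ};Z>0]$, which is positive, continuous, and decreasing in $v$. Equivalently, $b_n(v)=v\chi(nv^2)$ with $\chi(x)=x^{-1/2}\mathrm E[Ze^{-\sqrt xZ};Z>0]$. The function $\chi$ is decreasing, is at most $(2\pi x)^{-1/2}$, and has integral 1 over $(0,\infty)$. Comparing the sum with the integral gives $1/v-\sqrt{2/\pi}\le\sum_nb_n(v)<1/v$. Continuity follows by dominated convergence. □

For variance $\sigma^2$ the critical height is $\sigma a^\star(\delta/\sigma)$. The constant boundary $g\equiv2\sigma^2/\delta$ therefore always lies above it.

### 4.2. A Sharp Threshold for the Boundary

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(a) *If $\liminf_{t\to\infty}g(t)>a^\star(\delta)$, then $\operatorname{err}(n_0)\to0$ as $n_0\to\infty$. More precisely, for every $v\in(0,\delta)$ with $a^\star(v)<\liminf g$,*
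$$\limsup_{n_0\to\infty}\frac1{n_0}\log\operatorname{err}(n_0)\le-\frac{(\delta-v)^2}{4}.\tag{3}$$

(b) *If $g(t)\le a^\star(\delta)$ for all large $t$, then $\operatorname{err}(n_0)=1$ for every $n_0$. In fact, $\Pr(\mathcal F)\to1$ as $k\to\infty$ in the slippage configuration.*

The proofs are in Appendices EC.2 and EC.3. The theorem decides every nondecreasing boundary, including the critical one.

Part (a) does not say that system 1 survives, since many nearly best systems can eliminate it. The proof shows that the cutoff is unlikely to pass the line $wt$ until systems with means above $w-v$ are well represented near that line. By the time the cutoff reaches system 1, bad systems make up an exponentially small share of the contenders. An exchange argument shows that this share cannot recover.

## 5. Total Effort for Synchronized bi-PASS

We now show that effort changes from linear to superlinear when the boundary is of order $\sqrt t$.

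### 5.1. Narrow Boundaries

In Appendix EC.4 we prove the following.

**Theorem 2.** *Let Assumptions 1–3 hold. If $\limsup g(t)/\sqrt t\le10^{-4}$, then $\mathrm EN\le Ck$, where $C$ depends only on $g$, $n_0$, and $R$. If $g(t)=o(\sqrt t)$, then $\mathrm EN\le(1+o(1))kn_0$ as $n_0\to\infty$, uniformly in $k$ and the means.*

**Corollary 1.** *Let Assumptions 1–3 hold with $R\ge\delta$, and suppose that $g(t)\to\infty$ and $g(t)=o(\sqrt t)$. Fix $\epsilon>0$ and set $n_0=\lceil(4+\epsilon)\delta^{-2}\log(1/\alpha)\rceil$. There is an $\alpha_0>0$, independent of $k$ and the means, such that for $\alpha<\alpha_0$, bi-PASS selects a good system with probability at least $1-\alpha$ and*
$$\mathrm EN\le(4+2\epsilon)\,k\,\delta^{-2}\log(1/\alpha).$$
*No procedure has both properties for all $k$ with a constant less than 4.*

**Proof.** Since $g\to\infty$, Equation (3) holds for every $v\in(0,\delta)$. Together with Theorem 2, this gives the first claim.

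For the second, consider any procedure that meets the error requirement for $k=2$. After $n$ observations, the likelihood ratio of the means $(\delta/2,-\delta/2)$ to the means $(0,0)$ is $\exp(\delta Y_n/2-n\delta^2/8)$. Here $Y$ is a standard normal random walk under $(0,0)$. Hence, under $(0,0)$,
$$\Pr\{N\le n,\text{ select }2\}\le\alpha\, e^{n\delta^2/8+\delta n^{2/3}/2}+\Pr\Big\{\max_{s\le n}|Y_s|>n^{2/3}\Big\}.$$
The same bound holds for selecting system 1. For $n=\lfloor(8-\epsilon)\delta^{-2}\log(1/\alpha)\rfloor$ it vanishes as $\alpha\to0$, so $\mathrm EN\ge(1-o(1))n$. □

To first order, then, each of arbitrarily many systems needs no more replications than it would in a comparison of two.

**Remark 1.** Some restriction like Assumption 3 is necessary. If $\mu_i=-\Lambda^i$ with $\Lambda$ sufficiently large, then with high probability only the worst contender lies below the average in each round. The effort is then of order $k^2$.

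### 5.2. Wide Boundaries

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\to\infty$ in the slippage configuration.*

(a) *If $g(t)\ge\sqrt t$ for all large $t$, then $N/k\to\infty$ in probability.*

(b) *If $g(t)/\sqrt{t\log\log t}\to\infty$, then $N/k^3\to\infty$ in probability. If $g(t)\ge\sqrt{t\log t}$ for all large $t$, then $\Pr\{N\ge c\,k^3\log k\}\to1$ for some $c>0$.*

The proof is in Appendix EC.5. The last case includes the boundary $\sqrt{[c_\alpha+\log(t+1)](t+1)}$ of Fan et al. (2016), which Pei et al. use.

**Remark 2.** Pei et al. recommend switching to another procedure once few contenders remain. That does not avoid the cost in part (b), because the proof shows that a fixed fraction of all systems survives for order $k^2\log k$ rounds. A single best system lifts the average by only about $\delta t/k$, and a wide boundary leaves nothing else to lift it.

## 6. Concluding Remarks

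The upward bias of the survivors' average is what allows bi-PASS to finish in linear effort. It is safe for good selection precisely when a nondecreasing boundary eventually exceeds $a^\star(\delta)$. The price of a narrow boundary is that systems tied with the best are no longer retained.

Three limitations remain. We have not evaluated the prefactor in Equation (3), so the results do not yet give a numerical $n_0$ for a target such as $\alpha=0.05$. The transition in effort is located at order $\sqrt t$, but its constant is not determined. Finally, we do not treat unequal variances, common random numbers, or asynchronous workers.

## Appendix

### EC.1. Conditioned Random Walks

For a deterministic sequence of cutoffs $\ell_s\in[-\infty,\infty)$, let
$$A_t(\ell)=\{x: x(s)>\ell_s\text{ for }s=1,\dots,t-1\}.$$
Thus $Q(t)=\{j:B_j\in A_t(\theta)\}$.

**Lemma EC.1.** *Let $X(s)=x_0+\mu s+W(s)$ and $t\ge1$. The law of $X(t)$ given $X\in A_t(\ell)$ increases in likelihood ratio order if $\mu$ is raised, if the cutoffs are raised, or if $x_0$ is replaced by an independent random variable that is at least $x_0$. The same holds if these changes are made together. Hence the mean increases, also after further conditioning on $X(t)>x$.*

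**Proof.** Raising $\mu$ multiplies the conditional density by an increasing exponential. For the other two changes, the densities of $X(1)$ have a nondecreasing ratio. This property survives truncation of the two laws at ordered cutoffs. It also survives convolution with a normal density, because the normal kernel is totally positive of order two (Karlin 1968). Induction on $t$ completes the proof. □

**Lemma EC.2.** *For each $v>0$, the sequence $a_t(v)$ is nondecreasing and equals $a^\star(v)+O(1/t)$. Also, $a_t(v-\epsilon)\ge a_t(v)+\epsilon$ for $0<\epsilon<v$.*

**Proof.** Monotonicity in $t$ follows from Lemma EC.1, because a walk that survives its first step restarts above the line.

Let $u_0=1$ and $u_t(v)=\mathrm E[e^{-vW(t)};W(1),\dots,W(t)>0]$. A change of drift gives
$$a_{t+1}(v)=-v-u_t'(v)/u_t(v).$$
Since $\log u_t$ is convex, the last assertion follows.

Put $d_n=\mathrm E[e^{-vW(n)};W(n)>0]=e^{nv^2/2}\bar\Phi(v\sqrt n)$, so that $b_n=-d_n'/n$. The Spitzer–Baxter identity (Feller 1971, chapter XVIII) and its derivative in $v$ state that, for $|z|<1$,
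$$\sum_{t\ge0}u_tz^t=\exp\Big(\sum_{n\ge1}\frac{d_n}{n}z^n\Big),\qquad-\sum_{t\ge0}u_t'z^t=\Big(\sum_{t\ge0}u_tz^t\Big)\sum_{n\ge1}b_nz^n.\tag{EC.1}$$

Let $\mathcal A$ be the Banach algebra of power series with coefficients $O(n^{-5/2})$. Let $r(z)=-\sqrt{1-z}$, whose coefficients are $n^{-3/2}/(2\sqrt\pi)+O(n^{-5/2})$. For $F,G\in\mathcal A$, splitting the convolution at $t/2$ shows that the $t$th coefficient of $F+Gr$ is
$$G(1)\,t^{-3/2}/(2\sqrt\pi)+O(t^{-5/2}).\tag{EC.2}$$

The expansion of Mills' ratio gives $d_n=(v\sqrt{2\pi n})^{-1}[1-(nv^2)^{-1}+O(n^{-2})]$. With $\kappa=\sqrt2/v$, it follows that
$$\sum_n d_nz^n/n=P_0+\kappa r,\qquad\sum_nb_nz^n=P_1+(\kappa/v)r,$$
where $P_0,P_1\in\mathcal A$ and $P_1(1)=\sum_nb_n$.

Because $r^2=1-z$, both $\cosh(\kappa r)$ and $\sinh(\kappa r)/r$ are entire in $z$. The first series in (EC.1) is therefore $F+Gr$, with $F,G\in\mathcal A$ and $G(1)=\kappa F(1)>0$. The second has the same form, with $GP_1+\kappa F/v$ multiplying $r$. By (EC.2), $-u_t'/u_t=P_1(1)+1/v+O(1/t)$. □

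We also use the cycle lemma (Feller 1971, chapter XII): a Gaussian bridge of $t$ steps from 0 to 0 is positive at all intermediate integer times with probability $1/t$. Given $B_j(t)$, the earlier path is a bridge whose law does not involve $\mu_j$. Therefore, for any $w$ and any $L>0$,
$$\Pr\{B_j(s)>ws\text{ for }s=1,\dots,t-1\mid B_j(t)\}\ge\begin{cases}1/t,&B_j(t)>wt,\\ \bar\Phi(L)/t,&B_j(t)>wt-L.\end{cases}\tag{EC.3}$$
For the second line, the event $B_j(t-1)>w(t-1)$ has conditional probability at least $\bar\Phi(L)$ when $t\ge2$. The first line then applies at time $t-1$.

### EC.2. Proof of Theorem 1(a)

By Proposition 1, some $v\in(0,\delta)$ has $a^\star(v)<\liminf g$. Fix any such $v$. Choose $a\ge0$ with $a>a^\star(v)$ such that $g(t)\ge a$ for all large $t$, and take $n_0$ large enough that this holds for $t\ge n_0$.

Adding a constant to all means does not change the contenders, so let $\mu_1=\delta$. The bad systems are then those with $\mu_j\le0$. The positive constants $c$ and $C$ below never depend on $k$, the means, $t$, or $n_0$.

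For a slope $w\in[v,\delta]$, define $\tau(w)=\inf\{t:\theta(t)>wt\}$. Call a system $j\ge2$ *slow* if $\mu_j\le w-v$, and *fast* otherwise. Set
$$\nu_t^{\rm slow}(w)=\sum_{j\text{ slow}}\Pr\{B_j(t)>wt\},\qquad\nu_t^{\rm fast}(w)=1+\sum_{j\text{ fast}}\Pr\{B_j(t)>wt\}.$$
Let $\nu_t(w)$ be their sum, and let $\nu_t^{\rm bad}(w)=\sum_{j\text{ bad}}\Pr\{B_j(t)>wt\}$.

Given $\gamma>0$, call $w$ *guarded at $t$* if
$$\nu_t^{\rm slow}(w)\ge e^{\gamma t}\nu_t^{\rm fast}(w).$$
This is a deterministic condition, and *once it fails, it fails at all later times*. Indeed, the normal hazard rate is increasing. Hence $\bar\Phi(x\sqrt t)/\bar\Phi(v\sqrt t)$ is nonincreasing in $t$ for $x\ge v$ and nondecreasing for $x<v$. It follows that $\nu_t^{\rm slow}/\nu_t^{\rm fast}$ is nonincreasing.

**Lemma EC.3.** *For all $\gamma,K>0$ there is a $C$ such that $\Pr\{\tau(w)=t\}\le Ce^{-Kt}$ whenever $w\in[v,\delta]$ is guarded at $t$.*

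**Proof.** Put $\xi_j=B_j(t)-wt-a$. Let $\mathcal L$ be the set of cutoff sequences with $\ell_s\le ws$ for $s<t$. On $\{\tau(w)=t\}$ we have $\theta\in\mathcal L$ and $\sum_{j\in Q(t)}\xi_j>0$.

*Step 1: slow systems contribute negatively.* Let $X$ have the conditional law that defines $a_t(v)$. Then $\mathrm EX\le a^\star(v)$. Also $X\ge Z-v$, where $Z$ is the last increment of $W$. Thus
$$\mathrm E[X-a;X>-L]\le a^\star(v)-a+\mathrm E[a+v-Z;Z\le v-L].$$
Fix $L>0$, independent of $t$, so that the right side is a negative number $-\eta$. For slow $j$, apply Lemma EC.1 to $B_j(s)-(w-v)s$. For every $\ell\in\mathcal L$ this gives
$$\mathrm E[\xi_j\mid B_j\in A_t(\ell),\ B_j(t)>wt-L]\le-\eta.$$

Let $I$ be the set of slow systems with $B_j(t)>wt-L$, and let $n=|I|$. Given $I$, the paths of its members are independent. By (EC.3), each $j\in I$ satisfies
$$\mathrm E[\xi_j\mathbf 1\{B_j\in A_t(\ell)\}\mid I]\le-\eta\bar\Phi(L)/t.$$
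Define
$$D=\sup_{\ell\in\mathcal L}\Big|\sum_{j\in I}\big(\xi_j\mathbf 1\{B_j\in A_t(\ell)\}-\mathrm E[\xi_j\mathbf 1\{B_j\in A_t(\ell)\}\mid I]\big)\Big|,$$
$$Y=\sum_{j=1\text{ or }j\text{ fast}}(B_j(t)-wt)^+.$$
Slow systems outside $I$ have $\xi_j<0$. Consequently,
$$\tau(w)=t\quad\text{implies}\quad D+Y>\eta\bar\Phi(L)\,n/t.\tag{EC.4}$$

*Step 2: moment bounds.* Fix $q\ge2$, and take $L^q$ norms conditionally on $I$. Given that a $\mathrm N(y,t)$ variable exceeds $x$, its excess over $x$ is stochastically at most $(y-x)^++\sqrt t|Z|$. Hence $\|\xi_j\|_q\le Ct$ for $j\in I$.

The number of positive terms in $Y$ is a sum of independent indicators. Its mean is at most $\nu_t^{\rm fast}$, and $\nu_t^{\rm fast}\ge1$, so its $L^q$ norm is at most $C\nu_t^{\rm fast}$. Conditioning on which terms are positive gives $\|Y\|_q\le Ct\,\nu_t^{\rm fast}$.

To bound $D$, introduce independent random signs $\varepsilon_j$. The symmetrization inequality (Ledoux and Talagrand 1991) gives
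$$\|D\|_q\le2\Big\|\sup_{\ell}\Big|\sum_{j\in I}\varepsilon_j\xi_j\mathbf 1\{B_j\in A_t(\ell)\}\Big|\Big\|_q.$$
For fixed paths, the sets $A_t(\ell)$ pick out at most $(n+1)^{t}$ subsets of $I$. Each signed sum is sub-Gaussian with variance proxy $\sum_{j\in I}\xi_j^2$. A union bound and integration therefore give
$$\|D\|_q\le C\sqrt{t\log(n+1)}\,\Big\|\Big(\sum_{j\in I}\xi_j^2\Big)^{1/2}\Big\|_q\le Ct^{3/2}\sqrt{n\log(n+1)}.$$

*Step 3: conclusion.* We have $\mathrm En\ge\nu_t^{\rm slow}\ge e^{\gamma t}\nu_t^{\rm fast}\ge e^{\gamma t}$. By Chernoff's bound, $n\ge e^{\gamma t}\nu_t^{\rm fast}/2$ except with probability at most $\exp(-e^{\gamma t}/8)$. For such $n$, Step 2 gives $(t/n)\|D+Y\|_q\le Ce^{-\gamma t/3}$. Apply Markov's inequality to (EC.4) with $q\ge3K/\gamma$. □

**Lemma EC.4.** *For $w\in[v,\delta]$ and any event $E$ determined by the path $B_1$,*
$$\Pr(\mathcal F\cap E\cap\{\tau(w)=t\})\le3t\,\Pr(E)\,\nu_t^{\rm bad}(w)/\nu_t(w).$$

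**Proof.** Let $\beta(A)$ be the fraction of bad systems in $A$, with $\beta(\emptyset)=0$. On $E'=E\cap\{\tau(w)=t\}$, consider the decreasing sets
$$C_0=\{j\in Q(t)\setminus\{1\}:B_j(t)>wt\},\qquad C_r=Q(t+r)\setminus\{1\}\quad(r\ge1).$$

We first show that $\mathrm E[\beta(C_r);E']$ is nonincreasing in $r$. Let $H$ be the part of $E'$ on which $C_0,\dots,C_r$ take specified values, and put $u=t+r$. For $j\in C_r$, define
$$\pi_j=\mathrm E\big[\,|C_{r+1}|^{-1};\ H,\ j\in C_{r+1}\big].$$

Take a bad $j$ and a good $l$ in $C_r$, and exchange their paths up to time $u$. Both belong to $Q(u)$, so the exchange preserves all cutoffs up to $u$, the event $H$, and $|C_{r+1}|$. It exchanges their membership in $C_{r+1}$.

If $j\in C_{r+1}$ and $l\notin C_{r+1}$, then $B_j(u)>B_l(u)$. In that case the exchange multiplies the joint density by
$$\exp\{(\mu_l-\mu_j)(B_j(u)-B_l(u))\}\ge1.$$
Thus $\pi_j\le\pi_l$. Since $\sum_{j\in C_r}\pi_j\le\Pr(H)$, we obtain
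$$\mathrm E[\beta(C_{r+1});H]=\sum_{j\in C_r\text{ bad}}\pi_j\le\beta(C_r)\Pr(H).$$
Summing over $H$ proves the monotonicity. On $\mathcal F$ we have $\beta(C_r)=1$ for all large $r$, so Fatou's lemma gives $\Pr(\mathcal F\cap E')\le\mathrm E[\beta(C_0);E']$.

Now let $\Gamma_j$ count the systems $l\notin\{1,j\}$ with $B_l(s)>ws$ for $s=1,\dots,t$. On $E'$ all of them lie in $C_0$, so
$$\beta(C_0)\le\sum_{j\text{ bad}}\frac{\mathbf 1\{B_j(t)>wt\}}{1+\Gamma_j}.$$
The variables $B_1$, $B_j$, and $\Gamma_j$ are independent. The count $\Gamma_j$ is a sum of independent indicators, and $\mathrm E\Gamma_j\ge(\nu_t(w)-2)/t$ by (EC.3). Hence
$$\mathrm E\frac1{1+\Gamma_j}=\int_0^1\mathrm Ex^{\Gamma_j}\,dx\le\min\Big\{1,\frac1{\mathrm E\Gamma_j}\Big\}\le\frac3{2+\mathrm E\Gamma_j}\le\frac{3t}{\nu_t(w)}.$$
Summing over bad $j$ finishes the proof. □

**Proof of Theorem 1(a).** Fix an integer $J\ge4$. Put $\epsilon=(\delta-v)/J$, $\gamma=\epsilon^2/2$, and $w_i=v+i\epsilon$ for $0\le i\le J$. Let $\mathcal G$ be the event that no $w_i$ with $\tau(w_i)<\infty$ is guarded at $\tau(w_i)$. Since $\tau(w_i)\ge n_0$, Lemma EC.3 gives $\Pr(\mathcal G^c)\le Ce^{-\delta^2n_0}$.

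On $\mathcal G\cap\{\tau(w_i)=t\}$, each of the slopes $w_0,\dots,w_i$ has been crossed by time $t$. None of them is then guarded at $t$. Consider any $t$ with this property.

By log-concavity of $\bar\Phi$, a system $j$ that is fast for $w_l$ satisfies
$$\frac{\Pr\{B_j(t)>w_{l+1}t\}}{\Pr\{B_j(t)>w_lt\}}\ge\frac{\bar\Phi((v+\epsilon)\sqrt t)}{\bar\Phi(v\sqrt t)}\ge c\,e^{-(v\epsilon+\epsilon^2/2)t}.$$
For $l<i$, the slope $w_l$ is not guarded, so $\nu_t^{\rm fast}(w_l)\ge e^{-\gamma t}\nu_t(w_l)/2$. Therefore
$$\nu_t(w_{l+1})\ge c\,e^{-(v\epsilon+\epsilon^2)t}\,\nu_t(w_l).$$
On the other hand, the inequality $\bar\Phi(x+y)\le e^{-xy-y^2/2}\bar\Phi(x)$ for $y\ge0$ gives
$$\nu_t^{\rm bad}(w_i)\le e^{-(iv\epsilon+i^2\epsilon^2/2)t}\,\nu_t(w_0).$$
Combining the last two displays yields
$$\nu_t^{\rm bad}(w_i)/\nu_t(w_i)\le C\exp\{-(i^2/2-i)\epsilon^2t\}.\tag{EC.5}$$

Let $\omega=\inf_{t\ge n_0}B_1(t)/t$, which is at most $\delta$ almost surely. Partition the sample space into $E_2=\{\omega\le w_3\}$ and $E_i=\{w_i<\omega\le w_{i+1}\}$ for $3\le i<J$. Time inversion and the reflection principle give
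$$\Pr(E_i)\le\exp\{-(J-1-i)^2\epsilon^2n_0/2\}.$$

On $\mathcal F\cap E_i$ with $i\ge3$, system 1 is eliminated at some time $t\ge n_0$. Then $\theta(t)\ge B_1(t)>w_it$, so $\tau(w_i)<\infty$. Sum Lemma EC.4 over the times $t\ge n_0$ at which none of $w_0,\dots,w_i$ is guarded, and use (EC.5):
$$\Pr(\mathcal F\cap\mathcal G\cap E_i)\le Cn_0\exp\Big\{-\Big[\frac{(J-1-i)^2}{2}+\frac{i^2}2-i\Big]\epsilon^2n_0\Big\}.$$
For $i=2$ this follows directly from the bound on $\Pr(E_2)$.

The bracket is at least $(J-2)^2/4-1/2$ for every $i$. Sum over $i$, let $n_0\to\infty$, and then let $J\to\infty$ to obtain (3). □

### EC.3. Proof of Theorem 1(b)

We first identify the large-$k$ limit in the slippage configuration. Define deterministic cutoffs recursively by $\vartheta_t=-\infty$ for $t<n_0$ and $\vartheta_t=M_t-g(t)$ for $t\ge n_0$, where
$$M_t=\mathrm E[W(t)\mid W\in A_t(\vartheta)],\qquad p_t=\Pr\{W\in A_t(\vartheta)\}>0.$$
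Construct the problems for all $k$ from one sequence $W_1,W_2,\dots$.

**Lemma EC.5.** *In the slippage configuration, for each $t$ and each integrable path functional $\varphi$, almost surely as $k\to\infty$,*
$$\theta(t)\to\vartheta_t,\qquad\frac1k\sum_{j\in Q(t)}\varphi(W_j)\to\mathrm E[\varphi(W);W\in A_t(\vartheta)].$$

**Proof.** Suppose that the cutoffs converge at all times before $t$, and fix $\eta>0$. For large $k$ we have $A_t(\vartheta+\eta)\subseteq A_t(\theta)\subseteq A_t(\vartheta-\eta)$. Apply the strong law to $\varphi^+$ and $\varphi^-$ on the two bounding sets, and let $\eta\downarrow0$. System 1 contributes only $O(1/k)$. This proves the second limit. Taking $\varphi=1$ and $\varphi(W)=W(t)$ proves the first, and induction completes the proof. □

**Proof of Theorem 1(b).** Write $a^\star=a^\star(\delta)$, and choose $t_1\ge n_0$ with $g(t)\le a^\star$ for $t\ge t_1$. Lemma EC.1 gives $M_t\ge0$, so $\vartheta_t\ge-a^\star$ for these $t$. By Lemma EC.2, there is a $K>0$ with $a_t(\delta)\ge a^\star-K/t$ for all $t$.

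For $\epsilon\in(0,\delta)$, define the line
$$\ell_t=(\delta-\epsilon)(t-t_1)-a^\star-\delta K/\epsilon.$$
We claim that $\vartheta_t\ge\ell_t$ for all $t\ge t_1$. This holds when $t-t_1\le K/\epsilon$, because then $\ell_t\le-a^\star$.

For larger $t$, assume the claim at times $t_1,\dots,t-1$. A path that survives the inspection at $t_1$ restarts above $\ell_{t_1}$. Lemmas EC.1 and EC.2 then give
$$M_t\ge\ell_t+a_{t-t_1}(\delta-\epsilon)\ge\ell_t+a^\star+\epsilon-\frac K{t-t_1}\ge\ell_t+a^\star.$$
Hence $\vartheta_t\ge\ell_t$, which proves the claim.

The sequence $\vartheta$ does not depend on $\epsilon$. Taking $\epsilon=t^{-1/2}$ therefore shows that $\vartheta_t\ge\delta t-C\sqrt t$ for all large $t$. By the law of the iterated logarithm, almost surely $B_1(t)<\vartheta_t$ for some $t$. By Lemma EC.5, system 1 is eliminated by that time for all sufficiently large $k$. It is the only good system, so $\Pr(\mathcal F)\to1$. □

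### EC.4. Proof of Theorem 2

We show that a block of order $g^2$ rounds has a fair chance of halving the contenders. Fix $t\ge n_0$ and a block length $h\ge1$. Put $u=t+h$ and $\bar g=\max_{t\le s\le u}g(s)$, and suppose that
$$\sqrt h\ge2560(\bar g+R+1).\tag{EC.6}$$
Write $\mathrm E_t$ and $\Pr_t$ for conditioning on the output up to time $t$. Assume that $n=k_t\ge2$, and define
$$\mathcal E=\{k_{u+1}>n/2\},\qquad S_j(s)=B_j(s)-m(s),\qquad H=\sum_{j\in Q(u)}|S_j(u)|.$$

*Step 1: on $\mathcal E$ the contenders stay close together.* Let $U_s$ be the sum of $|S_j(s)|$ over the systems eliminated at time $s$. For $t<s\le u$ and $j\in Q(s)$,
$$S_j(s)=S_j(s-1)-U_{s-1}/k_s+\zeta_j(s),$$
where $\zeta_j(s)$ is the $s$th replication of system $j$ minus the average of those replications over $Q(s)$. Put $Z_s=\sum_{j\in Q(s)}|\zeta_j(s)|$, so that $\mathrm E_tZ_s\le n(R+1)$.

We have $S_j(s-1)>-\bar g$ for $j\in Q(s)$. On $\mathcal E$, at most $k_s/2$ systems are eliminated at time $s$. Thus, on $\mathcal E$,
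$$U_s\le n\bar g/2+U_{s-1}/2+Z_s.$$
The $S_j(u)$ sum to zero over $Q(u)$, so $H\le2n\bar g+2U_u$. Iterating the recursion gives
$$\mathrm E_t[H;\mathcal E]\le4n(\bar g+R+1)+2^{1-h}U_t.\tag{EC.7}$$

*Step 2: independent noise spreads them out.* Call a pair $i,j\in Q(t)$ *close* if $|B_i(u)-B_j(u)|\le\sqrt h/20$, with paths continued after elimination. The difference is conditionally normal with variance $2h$, so a pair is close with probability at most $1/32$. With probability at least $3/4$, therefore, at most one eighth of the pairs are close.

Suppose that this happens and that $\mathcal E$ occurs. Then $Q(u)$ contains at least one quarter of the pairs in $Q(t)$, so at least half of its own pairs are not close. The triangle inequality gives
$$(k_u-1)H\ge\frac12\binom{k_u}2\frac{\sqrt h}{20},$$
and hence $H\ge n\sqrt h/160$. Markov's inequality, (EC.6), and (EC.7) now yield
$$\Pr\nolimits_t(\mathcal E)\le\tfrac12+2^{-h}U_t/n.$$

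*Step 3: summing over blocks.* Let $x_t=\mathrm E[k_t;k_t\ge2]$. This sequence is nonincreasing and sums to $\mathrm EN$. Since $U_t\le2\sum_j|B_j(t)-\mu_1t|$, we have $\mathrm EU_t\le2k(R+1)t$. Using $k_{u+1}\le(n/2)(1+\mathbf 1_{\mathcal E})$, we obtain
$$x_{t+h+1}\le\tfrac34x_t+k(R+1)t\,2^{-h}.\tag{EC.8}$$

Choose $\eta\in(0,1/5]$ with $\limsup g(t)/\sqrt t\le\sqrt\eta/3000$. The value $\eta=1/5$ works under the first hypothesis of the theorem, and every $\eta$ works under the second. Then (EC.6) holds with $h=\lfloor\eta t\rfloor-1$ for all large $t$.

Take a large $t_0\ge n_0$, and set $t_{i+1}=t_i+\lfloor\eta t_i\rfloor$ and $y_i=t_ix_{t_i}$. By (EC.8),
$$y_{i+1}\le0.9\,y_i+Ck\,t_i^2\,2^{-\eta t_i}.$$
Thus $\sum_iy_i\le11kt_0$ once $t_0$ exceeds a constant depending only on $g$, $R$, and $\eta$. Consequently,
$$\mathrm EN\le kt_0+\eta\sum_iy_i\le(1+11\eta)kt_0.$$
This proves the first assertion. For the second, take $t_0=n_0$ and let $\eta$ be arbitrarily small. □

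### EC.5. Proof of Theorem 3

We use the notation of Appendix EC.3. Conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional (Brascamp and Lieb 1976). Therefore
$$V_t:=\mathrm E[(W(t)-M_t)^2;W\in A_t(\vartheta)]\le tp_t.\tag{EC.9}$$

*Part (a).* For large $t$, a path eliminated at time $t$ has $(W(t)-M_t)^2>t$ almost surely, and elimination has positive probability. Since $M_{t+1}$ minimizes the conditional mean square,
$$V_{t+1}\le\mathrm E[(W(t+1)-M_t)^2;W\in A_{t+1}(\vartheta)]<p_{t+1}+V_t-t(p_t-p_{t+1}).$$
The nonnegative sequence $tp_t-V_t$ is thus eventually strictly increasing. Hence $p_t\ge c/t$ for some $c>0$. By Lemma EC.5, almost surely $\liminf_kN/k\ge\sum_tp_t=\infty$.

*Part (b).* For $t_1\ge\max\{n_0,3\}$, put $M=M_{t_1}$ and
$$\varphi(W)=\sup_{t\ge t_1}|W(t)-M|/g(t).$$
By (EC.9) and independence of increments,
$$\mathrm E[\varphi(W)\mid W\in A_{t_1}(\vartheta)]\le\frac{\sqrt{t_1}}{\inf_{t\ge t_1}g(t)}+\mathrm E\sup_{t\ge t_1}\frac{|W(t)-W(t_1)|}{g(t)}.$$
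The variable $\sup_{s\ge0}|W(s)|/\sqrt{(s+3)\log\log(s+3)}$ is finite by the law of the iterated logarithm. An almost surely finite supremum of centered Gaussian variables is integrable (Ledoux and Talagrand 1991). Both terms on the right therefore vanish as $t_1\to\infty$. Fix $t_1$ so that their sum is below $1/32$, and write $p=p_{t_1}$ and $n=k_{t_1}$.

By Lemma EC.5, with probability tending to one,
$$n\ge pk/2\qquad\text{and}\qquad\sum_{j\in Q(t_1)}\varphi(W_j)\le n/16.$$
On this event, at least $3n/4$ members of $Q(t_1)$ have $\varphi(W_j)\le1/4$. Each of them satisfies $B_j(t)\ge M-g(t)/4$ for all $t\ge t_1$.

Suppose that all of these systems are contenders at time $t\ge t_1$, and that $\delta t\le ng(t)/4$. Then
$$m(t)-M\le\frac{\delta t+ng(t)/16}{3n/4}\le\frac5{12}g(t).$$
So $\theta(t)<M-g(t)/4$, and they all survive the round. By induction they remain contenders until
$$T_k=\inf\{t\ge t_1:\delta t>pk\,g(t)/8\},$$
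and thus $N\ge3pkT_k/8$.

If $T_k=\infty$, there is nothing more to prove. Otherwise,
$$T_k>\Big(\frac{pk}{8\delta}\Big)^2\,\frac{g(T_k)^2}{T_k}.$$
Since $T_k\to\infty$ and $g(t)^2/t\to\infty$, we have $T_k/k^2\to\infty$. If $g(t)^2\ge t\log t$ for large $t$, the same inequality gives $T_k\ge ck^2\log k$. □
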